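# A Faster Randomized Strongly Polynomial Algorithm for Fisher Markets with Spending Constraint Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Vazirani introduced spending constraint step utilities and showed that, under two mild conditions, an equilibrium of the resulting Fisher market can be found in polynomial time. Under the same conditions, we give a randomized algorithm that finds an exact equilibrium in an expected

$$\tilde O\left(nZ+n^{5/2}Z^{1/2}+n^{7/2+\varepsilon}\right)$$

arithmetic operations, all on numbers of polynomial size. Here $n$ counts buyers and goods, $Z$ counts segments, and $\varepsilon>0$ is any constant. Budgets, spending limits and rates are arbitrary rationals, and buyers may have utility for money.

For $Z=\Theta(n^2)$ the bound is $\tilde O(n^{7/2+\varepsilon})$. Végh's strongly polynomial algorithm takes $O(n^6\log n)$ operations there, and the weakly polynomial algorithm of Jiang, Lee, Song and Wong takes $n^4$ times a factor depending on the data. For all $Z\ge n^2$ our bound is $\tilde O(Z^{7/4+\varepsilon})$, which is subquadratic in the number of segments.

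**Key words:** Market equilibrium, Fisher's model, spending constraint utilities, strongly polynomial algorithms, scaling, random sampling.

## 1 Introduction

Spending constraint utilities let a buyer say how her rate for a good falls as she spends more money on it. Vazirani [19] proposed them with the adwords market in mind. Each step of a rate function is called a *segment*. The model owes its expressivity to these segments, and there may be many of them. If every advertiser gives a few steps for every keyword, their number $Z$ is already the product of the two sides of the market.

The main theorem of [19] finds an equilibrium with $O(n^2(n+Z)^2(\log n+n\log U+\log M))$ max-flow computations, where $U$ is the largest rate and $M$ is the total money. We give a randomized algorithm whose operation count is independent of $U$ and $M$ and, for fixed $n$, nearly linear in $Z$. It is stated as Theorem 1 in Section 2.

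### 1.1 Comparison with earlier algorithms

Birnbaum, Devanur and Xiao [1] extended Shmyrev's convex program [17] to this model, making the problem a convex-cost flow. Végh [20] used this to obtain the first strongly polynomial algorithm. Jiang, Lee, Song and Wong [10] applied a cutting plane method. In their bound, $U$ bounds the integer data.

| Algorithm | Arithmetic operations | At $Z=\Theta(n^2)$ |
|---|---|---|
| [20], strongly polynomial | $O(Zn^3+Z^2(Z+n\log n)\log Z)$ | $O(n^6\log n)$ |
| [10], weakly polynomial | $O(Zn^2\log(nU))$ | $O(n^4\log(nU))$ |
| Theorem 1, strongly polynomial, in expectation | $\tilde O(nZ+n^{5/2}Z^{1/2}+n^{7/2+\varepsilon})$ | $\tilde O(n^{7/2+\varepsilon})$ |

For small $\varepsilon$, our bound improves on that of [20] by a polynomial factor at every density. Strongly polynomial algorithms for the linear special case were given by Orlin [15] and, with utility for money, by Garg, Taherijam and Vazirani [7].

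A more demanding benchmark is Orlin's minimum-cost flow algorithm [14], the model for the scaling algorithms of [7, 15, 20]. On $Z$ capacitated arcs it makes $\tilde O(Z)$ shortest path computations, for $\tilde O(Z^2)$ operations in all. Theorem 1 is polynomially below $Z^2$ once $Z\ge n^{7/4+\varepsilon}$. We make no such claim for sparser markets.

### 1.2 Overview of algorithmic ideas

We keep a flow of money that is within $\Delta$ of an equilibrium flow on every segment, and we reduce $\Delta$ repeatedly. As in [14], segments known to be partly used are contracted. As in the max-flow algorithms of [16, 5], we single out the segments whose spending limit is comparable to $\Delta$. They form the *window*, and a segment lies in only a constant number of windows.

The difficulty lies with the large segments that are nearly empty or nearly full. Any of them might have to move, so a conventional algorithm scans them at every augmentation. However, over the entire run they need to move only $O(n)$ times. We therefore take many steps using the window alone, and check the outcome afterwards. When a check fails, we locate the step responsible and find the missing segments by Clarkson's reweighting method [3]. If many are missing we use all candidates instead, and this cannot happen often.

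Three tools make this work.

- One proximity lemma justifies both the unchecked steps and the check. It also reduces the nonlinear price conditions to logarithmically many linear problems, in the spirit of [9].
- The linear problems have small capacities and arbitrary multiplicative costs. We solve them by combining Tardos's rounding [18] with random spanning trees, analyzed by a sampling argument in the style of [11].
- The check is a shortest path problem with negative weights. We use the method of Li, Li, Rao and Zhang [12], which builds on Fineman [6], modified to keep the numbers short.

Jumping over scales at which nothing happens goes back to [15, 20].

## 2 Fisher's model and the main theorem

There is a set $A$ of goods, each in unit supply after scaling, and a set $B$ of buyers. Buyer $i$ has budget $b_i>0$. A segment $e$ of buyer $i$ for good $j$ has a *value* $c_e>0$ and a *rate* $r_e$. She may spend up to $c_e$ on it, and at price $p_j$ its *bang per buck* is $r_e/p_j$. Unspent money is treated as an extra good $o$, which has price 1 and no clearing condition. An optimal bundle fills segments in decreasing order of bang per buck until the budget runs out. An *equilibrium* consists of prices and optimal bundles under which the money spent on each $j\in A$ equals $p_j$.

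We assume the two conditions of [19]:

- Every good has a segment of positive rate.
- For every buyer $i$, her segments of positive rate have total value at least $b_i$.

By Theorem 1 of [19], an equilibrium then exists, and its prices are positive. We discard segments of rate zero and let $Z$ count the rest. Put $n=|A|+|B|+1$, so that $n\le 2Z+1$, and put $N=10(n+Z)$.

An *operation* is an addition, subtraction, multiplication, division, comparison or random bit. The notation $\tilde O$ hides a power of $\log N$, which may depend on $\varepsilon$. "High probability" means $1-N^{-c}$ for any desired constant $c$.

**Theorem 1** *Fix $0<\varepsilon\le 1/4$. Under the two conditions above, a randomized algorithm computes exact equilibrium prices and allocations in an expected*

$$\tilde O\left(nZ+n^{5/2}Z^{1/2}+n^{7/2+\varepsilon}\right)$$

*operations. Its output is always correct, and every number it computes has size polynomial in the input size.*

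We view the market as a network on $A\cup B\cup\{o\}$. Each segment is an arc from its buyer to its good, with capacity $c_e$. A *flow* is any vector $x$ with $0\le x\le c$. Put $b_v=0$ for $v\notin B$, and let

$$h_v(x)=b_v+(\text{flow into } v)-(\text{flow out of } v).$$

Give each good of $A$ *mass* $a_v=1$ and each buyer mass $a_v=0$. Positive *labels* $y$, always with $y_o=1$, are *compatible* with $x$ if every arc $e=(u,v)$ satisfies

$$x_e<c_e\ \Rightarrow\ r_ey_u\le y_v,\qquad\qquad x_e>0\ \Rightarrow\ r_ey_u\ge y_v. \tag{1}$$

The arc is *tight* if $r_ey_u=y_v$. A flow is the spending of an equilibrium iff it has compatible labels with $h_v(x)=a_vy_v$ for all $v\ne o$. The label of a good is its price. The label of a buyer may be taken to be the reciprocal of the smallest bang per buck she uses. Whether a given flow is an equilibrium flow can be checked in $O(Z)$ operations.

We use one algorithm as a black box. It sharpens the almost-linear bound of [2].

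**Theorem 2** (Wice [21, Theorem 2.1]) *Consider a minimum-cost flow instance with $\nu$ nodes and $m$ arcs, whose capacities, costs and demands are integers of magnitude at most $K$. In expected time $(\nu+m)\log^{O(1)}(\nu+K)$, one can find an optimal flow and optimal node potentials, or certify infeasibility.*

## 3 Making the equilibrium flow unique

We break ties with infinitesimals. Let $\Gamma=\mathbf Q_{>0}\times\mathbf Z$, with product $(q,z)(q',z')=(qq',z+z')$ and lexicographic order. Identify a rational $q>0$ with $(q,0)$, and write $\bar g$ for the first coordinate of $g\in\Gamma$.

Draw each $\omega_e$ independently and uniformly from $\{1,\dots,60Z\}$, and replace the rate $r_e$ by $(r_e,\omega_e)$. From now on, rates and labels lie in $\Gamma$.

Let $\Omega$ be the largest among the total money, the budgets, values and original rates, and their reciprocals. Put $Y=2Z\Omega^3$. The next lemma is an isolation lemma in the spirit of [13]. It rests on the normal cones of flow polytopes being wide (cf. [4]).

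**Lemma 3** *With probability at least $0.9$, there are an equilibrium flow $x^*$ and compatible labels $y^*$ such that, writing $h^*=h(x^*)$:*

1. *$h^*_v=a_v\bar y^*_v$ and $1/Y<\bar y^*_v<Y$ for all $v\ne o$.*
2. *No other flow $x$ compatible with $y^*$ has $h(x)=h^*$.*

**Proof:** Fix equilibrium labels $\bar y^*$ for the original rates, chosen as in Section 2. Prices are at most $\Omega$, so buyers' labels are at most $\Omega^2$. A buyer spends at least $1/(Z\Omega)$ on some segment, so her label is at least $1/(Z\Omega^2)$. A segment entering good $j$ is either full, giving $p_j\ge1/\Omega$, or not full, giving $p_j\ge 1/(Z\Omega^3)$ by (1). This proves the bounds.

Let $P$ be the polytope of equilibrium flows for $\bar y^*$. Call an integer vector $\omega$ *bad* if $\omega\cdot x$ has more than one maximizer over $P$. For bad $\omega$, choose a maximizing vertex $x$. Let $g_e$ be $1$ if $x_e=c_e$, $-1$ if $x_e=0$, and $0$ otherwise. Then $x$ is the only maximizer for $g$, and hence for $\omega+ig$ whenever $i\ge1$.

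The vectors $\omega+ig$, over bad $\omega$ in the sample space and $1\le i\le30$, are distinct. Indeed, such a vector determines $x$ and hence $g$, and $\omega'=\omega+(i-i')g$ with $i>i'$ is not bad. So the bad vectors form a fraction at most $(1+1/Z)^Z/30<0.1$.

If $\omega$ is not bad, let $x^*$ be its maximizer. Apply flow duality to the arcs that are tight for $\bar y^*$. This gives integer potentials $z$, with $z_o=0$, such that $y^*=(\bar y^*,z)$ is compatible with $x^*$. Any flow compatible with $y^*$ and having the same $h$ lies in $P$ and maximizes $\omega\cdot x$, so it equals $x^*$. △

Until the end of Section 11, we assume that the event of Lemma 3 holds. Call an arc *fractional* if $0<x^*_e<c_e$. Fractional arcs are tight, and by part 2 they form a forest.

For $v\ne o$, define $\lambda_v(t)$ as follows. If $a_v>0$, it is $t/a_v$ truncated to $[1/Y,Y]$. If $a_v=0$, it is $Y$ for $t>0$ and $1/Y$ otherwise. By part 1,

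$$t<h^*_v\ \Rightarrow\ \lambda_v(t)<y^*_v,\qquad\qquad t>h^*_v\ \Rightarrow\ \lambda_v(t)>y^*_v. \tag{2}$$

## 4 Basic terminology and the Invariant

A *state* $(x,\Delta)$ consists of a flow and a *scale*. It is *correct* if $\|x-x^*\|_\infty\le\Delta$. The algorithm runs in phases and maintains:

**Invariant:** Every phase starts from a correct state.

For $\Delta>0$, put $\delta=\Delta/N^5$. The state classifies each arc $e$:

- It is *small* if $c_e\le\delta$.
- It is in the *window* $W$ if $\delta<c_e\le2\Delta$.
- If $c_e>2\Delta$, it is *low* if $x_e\le\Delta$, *high* if $x_e\ge c_e-\Delta$, and *inner* otherwise.

Low and high arcs are called *idle*. The *weight* of the state is $|W|+1$. In a correct state, inner arcs are fractional and so form a forest.

### 4.1 The reduced network

Whenever the inner arcs form a forest, we define the *reduced network* in two stages.

First, saturate each high arc and replace it by its reverse. That is, transfer $c_e$ from $b_u$ to $b_v$, invert the rate, and measure the flow on the reversed arc by $c_e-x_e$.

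Second, contract each tree $C$ of inner arcs to a representative node, using $o$ if $o\in C$. Define $g$ on $C$ by $g=1$ at the representative and $g_v=r_eg_u$ on each inner arc $e=(u,v)$. The new node has $b_C=\sum_{v\in C}b_v$ and, if $o\notin C$, mass $a_C=\sum_{v\in C}a_v\bar g_v$. Each remaining arc $(u,v)$ has its rate multiplied by $g_u/g_v$. Loops are kept.

A vector $x$ on the reduced network is *lifted* as follows. Put $t_C=1$ if $o\in C$. Otherwise put $t_C=h_C(x)/a_C$, or $t_C=0$ if $a_C=0$. Choose the flows on inner arcs so that every non-representative $v\in C$ has $h_v=a_v\bar g_vt_C$. Then undo the reversals and truncate each entry to $[0,c_e]$.

**Lemma 4** *Consider the reduced network of a correct state, with the flow induced by $x^*$ and the labels $y^*$ of the representatives.*

1. *This flow and these labels are compatible, and both parts of Lemma 3, and hence (2), hold for them.*
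2. *$x^*_e\le2\Delta$ on every arc, and $x^*_e<c_e$ on idle arcs.*
3. *If $\|x-x^*\|_\infty\le\eta$, then the lift of $x$ is within $N\eta$ of $x^*$ on every arc.*

**Proof:** Inner arcs are tight, so $y^*_v=g_vy^*_C$ for $v\in C$. This gives compatibility and $h^*_C=a_C\bar y^*_C$. Suppose a second compatible flow had the same $h$. Its difference from $x^*$ extends over the inner arcs to a circulation. Adding a small multiple of this circulation to $x^*$ contradicts Lemma 3.

Part 2 follows from the classification. For part 3, note that the lift of $x^*$ is $x^*$. The flow on an inner arc is determined by the subtree below it. The other arcs meeting this subtree contribute error at most $Z\eta$. The prescribed values of $h$ on the subtree contribute error at most $|h_C(x)-h^*_C|\le Z\eta$. △

In a correct state, an idle arc is *critical* if its flow $x^*_e$ in the reduced network exceeds $\delta$. We write $D$ for the largest $x^*_e$ on an idle arc of the reduced network, with $D=0$ if there is no idle arc.

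### 4.2 Proximity

**Lemma 5** *Work in the original network, or in the reduced network of a correct state. Let $x\ge0$ obey the capacities, except possibly on idle arcs of the reduced network. Suppose labels $y$ and numbers $\eta,d_v\ge0$ satisfy the following.*

- *For every arc $e=(u,v)$: if $x_e<x^*_e-\eta$ then $r_ey_u\le y_v$, and if $x_e>x^*_e+\eta$ then $r_ey_u\ge y_v$.*
- *For every $v\neq o$: if $y_v\le y^*_v$ then $h_v(x)\le h^*_v+d_v$, and if $y_v\ge y^*_v$ then $h_v(x)\ge h^*_v-d_v$.*

*Then, with $d=\sum_{v\neq o} d_v$,*

$$\|x-x^*\|_\infty\le d+2Z\eta,\qquad\qquad\sum_{v\ne o}|h_v(x)-h^*_v|\le2d+6Z\eta.$$

**Proof:** Obtain $x'$ from $x$ by resetting to $x^*_e$ every entry within $\eta$ of it. This changes $h$ by at most $2Z\eta$ in total. So $x'$ satisfies the node conditions with numbers $d'_v$ whose sum is at most $d+2Z\eta$.

Decompose $x^*-x'$ into paths and cycles that agree with its sign on every arc. Put $\rho_v=y^*_v/y_v$. If $x'_e<x^*_e$, then $r_ey_u\le y_v$ and $r_ey^*_u\ge y^*_v$, so $\rho_u\ge\rho_v$. If $x'_e>x^*_e$, then $x^*_e<c_e$ and all three inequalities are reversed. Thus $\rho$ never increases along a path or cycle of the decomposition.

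On a cycle all these inequalities would be equalities, so its arcs would be tight for $y^*$. Subtracting a small multiple of the cycle from $x^*$ would contradict part 2 of Lemma 3. Hence there are no cycles.

Consider a path from $s$ to $t$. Since $\rho_s\ge\rho_t$ and $\rho_o=1$, either $s\ne o$ and $\rho_s\ge1$, or $t\ne o$ and $\rho_t\le1$. In the first case, all paths starting at $s$ together carry $h_s(x')-h^*_s\le d'_s$. In the second case, all paths ending at $t$ together carry at most $d'_t$. So the paths carry at most $d+2Z\eta$ in total, and both bounds follow. △

## 5 The algorithm

We use four subroutines, described in Sections 6–8.

- **test** passes a state of positive scale only if it is correct. With high probability it passes any state whose flow is within $\Delta/N^2$ of $x^*$.
- **refine**$(R)$ returns a state of scale $\Delta/N$. In the reduced network it uses only the window and a set $R$ of idle arcs.
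- **sample** turns a correct state into a correct state of scale $\Delta/N$.
- **estimate** returns a number $\tilde D$ with $D\le\tilde D\le N^2D$.

Let $\gamma$ be the largest capacity of a small arc, or $0$ if there is none. There are two kinds of step.

**Quick step.** This is defined if $\Delta>0$ and the inner arcs form a forest. If $W\ne\emptyset$, call **refine**$(\emptyset)$. If $W=\emptyset$, the new flow is the lift of the zero vector and the new scale is $N^3\gamma$.

**Full step.** If $W=\emptyset$, first call **estimate**, and if $N\tilde D<\Delta$, replace the state by the lift of the zero vector with scale $N\tilde D$. Then, whether or not $W$ was empty, call **sample**.

Either step divides the scale by at least $N$. A state of scale $0$ is said to pass the test iff its flow is an equilibrium flow.

```
Algorithm 1

Draw ω. Start from the state x = 0, Δ = max c_e.
while Δ > 0 do                                      (one phase)
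    From the current state S_0 take quick steps to S_1, ..., S_t.
        Take at least one. Continue as long as the next step is
        defined and the states stepped from have total weight
        at most ⌈Z/n⌉.
    if S_t passes test then
        move to S_t
    else
        by binary search, find i such that S_{i+1} fails test,
            and either i = 0 or S_i passes test;
        move to the result of a full step from S_i.
Output the prices p_j = h_j(x) and the spending x.
```

The binary search needs no monotonicity. It keeps an accepted left endpoint and a failing right endpoint.

## 6 Subroutine test

The following lemma is proved in Section 10.

**Lemma 6** *Consider constraints $ry_u\le y_v$ over $\Gamma$ in at most $n$ unknowns, with at most one constraint per ordered pair. In $\tilde O(n^{5/2+\varepsilon})$ operations we can either return a solution or give up. If a solution exists, one is returned with high probability. Every element formed is a product of $N^{O(1)}$ of the coefficients and their inverses.*

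Given $(x,\Delta)$ with $\Delta>0$, put $\tau=\Delta/N$. Subroutine **test** looks for labels in the original network such that

$$x_e<c_e-\tau\ \Rightarrow\ r_ey_u\le y_v,\qquad\qquad x_e>\tau\ \Rightarrow\ r_ey_u\ge y_v,$$

$$\lambda_v(h_v(x)-\tau)\,y_o\ \le\ y_v\ \le\ \lambda_v(h_v(x)+\tau)\,y_o\qquad(v\ne o).$$

It keeps the strongest constraint for each ordered pair and applies Lemma 6. The state passes if a solution is returned.

**Lemma 7** *Subroutine **test** takes $\tilde O(Z+n^{5/2+\varepsilon})$ operations. A state with $\Delta>0$ that passes is correct. A state with $\|x-x^*\|_\infty\le\Delta/N^2$ passes with high probability.*

**Proof:** Scale a solution so that $y_o=1$. By (2), it satisfies the hypotheses of Lemma 5 with $\eta=d_v=\tau$. Hence $\|x-x^*\|_\infty\le(n+2Z)\tau\le\Delta$.

Conversely, suppose $\|x-x^*\|_\infty\le\tau/N$. Then $|h_v(x)-h^*_v|<\tau$ for all $v$, so $y^*$ is a solution by (1) and (2). For $\Delta=0$ the last claim is immediate. △

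## 7 Subroutine refine

The following lemma is proved in Section 9.

**Lemma 8** *Suppose a network has $\nu\le n$ nodes including $o$, and $m\le N^{O(1)}$ arcs with rates in $\Gamma$ and integer capacities. Each $v\ne o$ has a prescribed net outflow in $\mathbf Z+1/\nu$. Assume that these outflows are feasible, and that they and the capacities have magnitude $N^{O(1)}$. In an expected $\tilde O(\nu m)$ operations on numbers of polynomial size, we can find a flow with these outflows, together with compatible labels under which some spanning tree is tight.*

Subroutine **refine**$(R)$ works in the reduced network. Let $V'$ consist of $o$ and the endpoints of the arcs in $W\cup R$, and let $\nu=|V'|$. Each $v\in V'-\{o\}$ has the *grid*

$$\{\,b_v+\delta(q-1/\nu)\ :\ q\in\mathbf Z,\ |q|\le N^6\,\}.$$

Starting from $x=0$, the subroutine performs $L=\lceil6\log_2N\rceil+1$ iterations of the following three steps.

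1. For each $v\in V'-\{o\}$, choose grid points $t_0<t_1<\cdots$, including both ends of the grid. Each interval $[t_i,t_{i+1}]$ must have length at most $\delta$ plus a quarter of its distance from $h_v(x)$. Growing the intervals outward from $h_v(x)$ achieves this with $O(\log N)$ points.

2. Build an instance of Lemma 8 on $V'$, measuring flow in units of $\delta$.
   - A window arc has capacity $\lfloor c_e/\delta\rfloor$, found by binary search.
   - An arc of $R$ has capacity $N^8$.
   - Each interval of $v$ gives an arc $(v,o)$, called a *piece*, of capacity $(t_{i+1}-t_i)/\delta$ and rate $1/\lambda_v(t_i)$.
   - Node $v$ has net outflow $(b_v-t_0)/\delta=N^6+1/\nu$.

   The pieces alone can carry these outflows, so the instance is feasible.

3. Solve the instance. The new $x$ is $\delta$ times its flow on $W\cup R$, and zero elsewhere. Extend its labels by $y_v=\lambda_v(b_v)$ for $v\notin V'$.

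After step 3, $h_v(x)$ equals $t_0$ plus $\delta$ times the flow on the pieces of $v$. The subroutine returns the lift of the final $x$, with scale $\Delta/N$. An idle arc $e=(u,v)$ is *violated* if $r_ey_u>y_v$ for one of the $L$ label vectors.

Since $\nu\le\min\{n,\,2|W\cup R|+1\}$, the expected cost is $\tilde O(n(|W|+|R|+1))$, whether or not the state is correct. Here the flows on small arcs, and on idle arcs outside $R$, are left implicit.

**Lemma 9** *Suppose the state is correct.*

1. *No arc of $R$ is violated.*
2. *If no critical arc is violated, the returned flow is within $\Delta/N^3$ of $x^*$. The returned state is then correct, and it passes the test with high probability.*
3. *All the label vectors lie in a family of size $N^{O(n)}$ that does not depend on $R$.*

**Proof:** 1. A violated arc of $R$ is saturated. The outflows and all capacities outside $R$ sum to less than $N^8$. So, by flow decomposition, the arc lies on a directed cycle of arcs of $R$ carrying positive flow. By (1), the rates on this cycle have product greater than 1. But every idle arc has $r_ey^*_u\le y^*_v$, so the product is at most 1.

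2. We apply Lemma 5 with $\eta=\delta$ after each iteration.

The arc conditions are vacuous for small arcs and for non-critical idle arcs outside $R$. For critical arcs outside $R$ they hold by assumption. For arcs of $R$ they follow from part 1 and (1). For window arcs they follow from (1), because $x_e<x^*_e-\delta$ implies $x_e<\delta\lfloor c_e/\delta\rfloor$.

For $v\notin V'$, the node conditions hold with $d_v=0$ by (2). For $v\in V'-\{o\}$, Lemma 4 gives $|h^*_v-b_v|\le2Z\Delta$, so $t_i\le h^*_v<t_{i+1}$ for some $i$.

- If $y_v\le y^*_v$, then by (2) and (1) all later pieces are empty, so $h_v(x)\le t_{i+1}$.
- If $y_v\ge y^*_v$, then all earlier pieces are full, so $h_v(x)\ge t_i$.

We may therefore take $d_v=t_{i+1}-t_i$.

Let $E$ and $E'$ be the values of $\sum_{v\ne o}|h_v(x)-h^*_v|$ before and after the iteration. The choice of intervals gives $d\le n\delta+E/4$, so

$$E'\le E/2+(2n+6Z)\delta.$$

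Initially $E\le4Z\Delta\le N^6\delta$. Hence $E\le(4n+12Z+1)\delta$ before the last iteration. After it,

$$\|x-x^*\|_\infty\le n\delta+E/4+2Z\delta\le N\delta.$$

By Lemma 4, the lift is within $N^2\delta=\Delta/N^3$ of $x^*$.

3. A label vector is determined by $V'$ and the rates on a spanning tree of $V'$. Each tree arc is an arc of the reduced network or a piece. The rate of a piece is determined by its node, $\nu$ and one integer $q$. △

## 8 Subroutines sample and estimate

### 8.1 Finding the critical arcs

Let the state be correct. For each ordered pair of nodes of the reduced network, keep one idle arc of largest rate, if there is any. Call the resulting set $Q$, so that $|Q|\le n^2$.

The set $Q$ contains every critical arc. Indeed, a critical arc is tight, so any parallel idle arc of at least the same rate is tight too. Shifting a little flow to such an arc would contradict part 2 of Lemma 3.

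Let $k=|W|$. Subroutine **sample** tries $J=1,2,4,\ldots$ as long as $J(k+nJ)\le k+n^2$. For each $J$, it gives every arc of $Q$ multiplicity 1 and makes $\lceil3J\ln N\rceil$ *trials*. A trial does the following.

1. Form $R$ from $\lceil c\,nJL\ln N\rceil$ independent draws from $Q$, in proportion to multiplicity. Here $c$ is a large constant.
2. Call **refine**$(R)$, and return its result if that passes the test.
3. Otherwise, double the multiplicity of every violated arc of $Q$.

If no trial succeeds, the subroutine returns the result of **refine**$(Q)$.

**Lemma 10** *Subroutine **sample** returns a correct state. Let $j-1$ be the number of critical arcs. Except on an event of probability $N^{-c'}$, for any desired constant $c'$, the calls it makes have total expected cost*

$$\tilde O\left(nk+n^2\sqrt{jk}+j\,(Z+n^{5/2+\varepsilon})\right).$$

**Proof:** Correctness follows from Lemmas 7 and 9.

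Take a vector in the family of Lemma 9 that violates more than a $1/(4JL)$ fraction of the total multiplicity. The probability that $R$ misses all the arcs it violates is at most $N^{-cn/4}$. By part 1 of Lemma 9 and a union bound, with high probability no such vector occurs. Then a trial multiplies the total multiplicity by at most $1+1/(4J)$.

By part 2 of Lemma 9, with high probability every unsuccessful trial doubles the multiplicity of some critical arc. If $J\ge j$ and $t$ trials are unsuccessful, then

$$2^{t/J}\le N\exp(t/(4J)),$$

which gives $t<3J\ln N$. So the subroutine never gets past the first $J\ge j$, and this $J$ is at most $2j$.

The trials for a given $J$ cost $\tilde O(nJ(k+nJ)+J(Z+n^{5/2+\varepsilon}))$. The call **refine**$(Q)$ costs $\tilde O(n(k+n^2))$, and it is made only if $J(k+nJ)>k+n^2$ for some $J\le 2j$. Hence all calls to **refine** together cost $\tilde O(n)$ times

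$$\min\{k+n^2,\ jk+nj^2\}\ \le\ k+n\sqrt{jk}+n^{3/2}j.$$

The lemma follows. △

### 8.2 Crossing an empty window

**Lemma 11** *Suppose the state is correct, $W=\emptyset$ and $D>\gamma$. In an expected $\tilde O(Z+n^{5/2+\varepsilon})$ operations we can compute, with high probability, a number $\tilde D$ with $D\le\tilde D\le N^2D$.*

**Proof:** Work in the reduced network. Call $v$ *priced* if $v=o$ or $a_v>0$. Put $\mathrm{lo}_o=\mathrm{hi}_o=1$, and for other priced nodes put

$$\mathrm{lo}_v(\tau)=(b_v-\tau)/a_v,\qquad\qquad\mathrm{hi}_v(\tau)=(b_v+\tau)/a_v.$$

If $u$ reaches $v$ by idle arcs, let $G(u,v)$ be the largest product of the $\bar r_e$ along such a path. Let $\tau_0$ be the maximum of $0$, of $|b_v|$ over unpriced $v$, and of $-b_v$ over priced $v\ne o$. For priced $v$, let $\tau_v$ be the least $\tau\ge\tau_0$ such that

$$G(u,v)\,\mathrm{lo}_u(\tau)\le\mathrm{hi}_v(\tau)\qquad\text{for all priced } u \text{ that reach } v. \tag{3}$$

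Put $\tau^*=\max_v\tau_v$. We claim that $D/n-Z\gamma\le\tau^*\le ZD$. Given this, $\tilde D=n(\tau^*+Z\gamma)$ has the required property.

*Upper bound.* Every arc has $x^*_e\le D$, so $|h^*_v-b_v|\le ZD$. Therefore $\tau_0\le ZD$, and $\mathrm{lo}_v\le\bar y^*_v\le\mathrm{hi}_v$ at $\tau=ZD$. Since $G(u,v)\bar y^*_u\le\bar y^*_v$, condition (3) holds at this $\tau$.

*Lower bound.* The idle arcs with positive $x^*$ are tight and form a forest. Take one carrying $D$. Within this forest, some node $u$ that reaches its tail has net outflow at least $D/n$. Some other node $v$, reached from its head, has net inflow at least $D/n$.

Suppose $\tau^*<D/n-Z\gamma$. If $u\ne o$, then $h^*_u<b_u-\tau^*$. Since $\tau^*\ge\tau_0$, the node $u$ is priced, and $\mathrm{lo}_u(\tau^*)>\bar y^*_u$. Likewise, if $v\ne o$, then $v$ is priced and $\mathrm{hi}_v(\tau^*)<\bar y^*_v$. At least one of $u,v$ differs from $o$, and $G(u,v)\bar y^*_u=\bar y^*_v$. This contradicts (3).

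*Computation.* Use Lemma 6 to find labels with $r_ey_u\le y_v$ on all idle arcs; such labels exist, as $y^*$ shows. With their first coordinates as potentials, Dijkstra's algorithm finds largest path products in $O(n^2)$ operations. One backward search computes a given $\tau_v$. For $\tau\ge\tau_0$, one forward search from all $u$ with $\mathrm{lo}_u(\tau)>0$ identifies the nodes with $\tau_v>\tau$.

Start with $\tau=\tau_0$. Repeatedly choose one of these nodes at random and set $\tau=\tau_v$. Each repetition halves their number with probability at least $1/2$, so we reach $\tau^*$ after an expected $O(\log n)$ repetitions. △

## 9 Computing flows via random spanning trees

**Proof of Lemma 8:** The case $\nu=1$ is trivial. We write $\Gamma$ additively, with costs $w_e=-\log r_e$ and potentials $\pi_v=-\log y_v$. This is only notation: no logarithm is evaluated. A comparison between rational multiples of two elements is done by clearing denominators and repeated squaring.

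The reduced cost of $e=(u,v)$ is $s_e=w_e+\pi_u-\pi_v$. A feasible flow $f$ and potentials $\pi$ are *$\eta$-optimal* if $f_e=0$ whenever $s_e>\eta$, and $e$ is saturated whenever $s_e<-\eta$. We want a 0-optimal pair. One exists by cycle cancelling; call it $(f^\circ,\pi^\circ)$, with reduced costs $s^\circ$.

The net flow across every cut is non-integral, so some arc in the cut is strictly between its bounds. In particular, the arcs with $s^\circ_e=0$ connect all the nodes.

*Claim.* If $(f,\pi)$ is $\eta$-optimal, then any two entries of $z=\pi^\circ-\pi$ differ by at most $(\nu-1)\eta$.

Otherwise there is a nonempty proper set $X$ with $z_u<z_v-\eta$ for all $u\in X$ and $v\notin X$. An arc leaving $X$ has $s^\circ_e<s_e-\eta$, so $f_e\le f^\circ_e$. Similarly, $f_e\ge f^\circ_e$ on arcs entering $X$. Both flows have the same net outflow from $X$, so they agree on the cut. An arc of the cut strictly between its bounds then has $s^\circ_e=0$ and $|s_e|\le\eta$. This is a contradiction, and the claim is proved.

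*The rounds.* We maintain a set $F$ of arcs such that, for some $\sigma\ge0$,

$$\{e:|s^\circ_e|\le\sigma\}\ \subseteq\ F\ \subseteq\ \{e:|s^\circ_e|\le3\sigma\}. \tag{4}$$

Initially $F$ contains all arcs. A round has three steps.

1. Order $F$ at random and take the greedy spanning tree $T$. Let $\pi$ make $T$ tight.
2. Find the least $\theta\in\{|s_e|\}$ for which some feasible flow is $\theta$-optimal with $\pi$. This takes a binary search using Theorem 2. If $\theta=0$, stop.
3. Truncate each $s_e$ to $[-2\nu\theta,2\nu\theta]$, and round it down to a multiple of $\kappa=\theta/(12\nu^2)$ by binary search. Solve the instance with these costs by Theorem 2. The new $F$ consists of the arcs whose resulting reduced cost has magnitude at most $2\nu\kappa$.

In both uses of Theorem 2, multiplying flows by $\nu$ makes the data integral. A round costs $\tilde O(m)$ in expectation. It forms only products of polynomially many rates and their inverses.

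We check that (4) holds again with $\sigma'=\nu\kappa$. By the claim, entries of $z$ differ by at most $\nu\theta$. So $(f^\circ,z)$ is 0-optimal for the truncated costs. Its reduced cost is $s^\circ_e$ on arcs that were not truncated, and has magnitude at least $\nu\theta>3\sigma'$ on the others. The pair found in step 3 is $\kappa$-optimal for the truncated costs. Applying the claim to these costs, the reduced costs computed in step 3 are within $\nu\kappa$ of those of $(f^\circ,z)$. This gives (4).

Let $\mu=\max_{e\in T}|s^\circ_e|$. Along an arc of $T$, $z$ changes by at most $\mu$. Hence $(f^\circ,\pi)$ is $\nu\mu$-optimal, and $\theta\le\nu\mu$. Therefore

$$3\sigma'\le\mu/4\le\sigma. \tag{5}$$

*The number of rounds.* Index all arcs by nondecreasing $|s^\circ_e|$. Given a random order of all arcs, call an arc *exposed* if its ends are not connected by arcs that precede it both in index and in the random order.

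The arc in position $t$ is exposed iff it lies in the greedy forest, by index, of the first $t$ arcs. Given the set of these $t$ arcs, this has probability at most $\nu/t$. Let $P(\sigma)$ be the expected number of exposed arcs with $|s^\circ_e|\le\sigma$. Then $P(\sigma)\le\nu(1+\ln m)$.

Let $0\le\sigma_0\le\sigma$, and suppose no exposed arc has $|s^\circ_e|\in(\sigma_0,3\sigma]$. By induction on the index, the ends of each arc in this range are connected by arcs that come earlier in the random order and have $|s^\circ|\le\sigma_0$. Those arcs belong to $F$, so the arc is not in $T$. Thus

$$\Pr[\mu>\sigma_0]\le P(3\sigma)-P(\sigma_0).$$

We show that, with probability at least $1/2$, a round either stops or lowers $P(3\sigma)$ by at least $1/2$. If $P(3\sigma)-P(\sigma)\ge1/2$, this follows from (5). Otherwise let $\sigma_0\le\sigma$ be the least value $|s^\circ_e|$ with $P(3\sigma)-P(\sigma_0)<1/2$. With probability at least $1/2$ we have $\mu\le\sigma_0$. Then either the round stops, or $\mu>0$ and (5) gives $3\sigma'<\sigma_0$. In the latter case the drop is at least $1/2$, by the minimality of $\sigma_0$.

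So the expected number of rounds is $O(\nu(1+\log m))$. △

## 10 Solving ratio constraints with short numbers

The algorithm of this section is that of [12] with two changes: the recursion has constant depth, and shortcuts that stand for long walks are discarded. Our weights are multiplied rather than added, and these changes are what keep their size polynomial. Faster algorithms are known in the real-number model [8], but we have not bounded the numbers they form.

**Proof of Lemma 6:** In additive notation we have a digraph with weights $w$. We want a *feasible* potential $\phi$, meaning one under which all reduced weights $w(u,v)+\phi(u)-\phi(v)$ are nonnegative. We check every potential returned, and give up if a check fails or the time bound is exceeded. So we may assume in the analysis that there is no negative cycle.

A recursive call receives a graph, a potential, and $k$ *red* nodes. Edges leaving the other nodes have nonnegative reduced weight. In the first call all nodes are red. An edge leaving a red node is a *hop*.

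Each call appends to its input weights a last lexicographic coordinate equal to 1, which we call *length*, and removes it on returning. A shortest walk then has length less than the number of input nodes.

Suppose all distances between input nodes are attained with at most $H$ hops. Then $H+1$ passes of Dijkstra's algorithm, relaxing the hops between passes, compute

$$\phi'(v)=\min_u\,(\phi(u)+\mathrm{dist}(u,v)),$$

where $u$ and $v$ range over input nodes. This potential is feasible. Initially $H=k$, and if $k\le\sqrt n$ we do just this.

Otherwise we first perform $O(\log n)$ rounds, each replacing $H$ by $H-\lfloor H/3\rfloor$, until $H\le2$. For red $q$, define two quantities:

- $\mathrm{in}_q(v)$ is the least reduced weight of a hop-free walk, possibly empty, from $v$ to $q$.
- $\mathrm{out}_q(v)$ is the least reduced weight of a walk from $q$ to $v$ whose only hop is its first edge.

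A round has three steps.

1. Choose $k'=\lfloor kn^{-2\varepsilon}\rfloor$ red nodes at random. Recursively find a feasible potential for the graph without the hops of the other red nodes, and make it the new $\phi$.

2. For each red $q$, list the values of $\mathrm{in}_q$ as $\alpha_1\le\alpha_2\le\cdots$ and those of $\mathrm{out}_q$ as $\beta_1\le\beta_2\le\cdots$, padded with $\infty$. Generate both lists by Dijkstra's algorithm, up to the first index $t=t_q$ with $\alpha_t+\beta_t\ge0$. Let $\theta_q$ be $\alpha_t$ if this is finite, otherwise $-\beta_t$ if this is finite, and otherwise $0$. Put
$$I_q=\{v:\mathrm{in}_q(v)<\theta_q\},\qquad\qquad O_q=\{v:\mathrm{out}_q(v)<-\theta_q\}.$$
Each set has fewer than $t_q$ nodes.

3. For all red $q$ simultaneously, add a non-red copy $q'$ with potential $\phi(q)+\theta_q$, and add the following edges.
   - For each node $u$, take the lightest walk consisting of one edge into $I_q\cup\{q\}$ followed by a walk attaining $\mathrm{in}_q$. Add an edge $(u,q')$ of that weight, provided $u$ is red or the new edge has nonnegative reduced weight.
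   - For each node $v$, take the lightest walk from $q$ to $v$ that is a single edge, or is a walk attaining $\mathrm{out}_q$ at a node of $O_q$ followed by one edge. Add an edge $(q,v)$ of that weight. Also add $(q',v)$ with that weight, provided its reduced weight is nonnegative.

   Omit any edge whose length exceeds the number of input nodes. Among parallel edges, keep the lightest.

Every new edge stands for a walk of the same weight between the originals of its ends. So distances between input nodes do not change.

*Hop reduction.* Take three consecutive hops of a shortest walk between input nodes, leaving $q^-$, $q$ and $q^+$. Every subwalk is itself shortest, so no edge needed below is omitted for its length.

If $q^+\in O_q$, then one new edge joins $q$ to the successor of $q^+$, and this saves a hop.

Otherwise, let $v$ be the first node after $q$ that is outside $O_q$. Let $u$ be the last node before $q$ that equals $q^-$ or is outside $I_q$. The subwalk from $q$ to $v$ has reduced weight at least $-\theta_q$. The subwalk from $u$ to $q$ has reduced weight at least $\theta_q$, unless $u=q^-$. So $(u,q')$ and $(q',v)$ were added with the weights of these subwalks, and they avoid the hop at $q$.

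Doing this on disjoint triples gives the stated reduction of $H$.

*Cost.* Fix nodes $u,v$. The order of the red nodes by $\mathrm{in}_q(u)+\mathrm{out}_q(v)$ does not depend on $\phi$. After step 1, this sum is nonnegative for every chosen $q$. So with high probability it is negative for only $O((k/k')\log N)$ red nodes.

On the other hand, each $q$ has at least $(t_q-1)^2$ pairs $(u,v)$ with a negative sum. If $V$ is the current node set, it follows that

$$\sum_q(t_q-1)^2=\tilde O(|V|^2n^{2\varepsilon}).$$

Steps 2 and 3 cost $O(|V|\sum_qt_q)$, which is $\tilde O(|V|^2n^{\varepsilon}\sqrt k)$ by Cauchy–Schwarz. The recursion has depth $O(1/\varepsilon)$ and branching $O(\log n)$, so $|V|=O(n\log n)$ throughout. The total cost is $\tilde O(n^{5/2+\varepsilon})$.

*Size of the numbers.* Each edge weight in a call is a sum of at most $|V|$ input weights of that call. Since the depth is constant, it is a sum of $N^{O(1)}$ original weights. Each new potential value is an old one plus or minus the weight of a walk with polynomially many edges, and there are polynomially many updates. These bounds hold even if there is a negative cycle. △

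## 11 Establishing the running time

We first assume that none of the high-probability statements above fails.

**Lemma 12** *Algorithm 1 maintains the Invariant and takes $O(n)$ full steps. The numbers of critical arcs in all calls to **sample** sum to $O(n)$.*

**Proof:** The initial state is correct, and so is every state of positive scale that passes the test. So a full step starts from a correct state whose quick step fails the test.

If $W\ne\emptyset$, Lemma 9 shows that there is a critical arc. Thus $D>\Delta/N^5$.

If $W=\emptyset$, the lift of zero is within $N\max\{D,\gamma\}$ of $x^*$. Were $D\le\gamma$, the quick step would pass the test. So $D>\gamma$ and Lemma 11 applies. The lift of zero with scale $N\tilde D$ is a correct state, and **sample** is called at a scale of at most $N^3D$.

In both cases **sample** receives a correct state, which proves the Invariant. Moreover, the full step starts at a scale of at least $D/2$ and ends at a scale of at most $N^4D$.

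List the numbers $x^*_e$ and $c_e-x^*_e$ over all fractional arcs. This list has at most $2n$ entries, and $D$ is one of them. Charge the full step to it. Every step divides the scale by at least $N$, so each entry is charged $O(1)$ times.

Similarly, the critical arcs in a call to **sample** at scale $\Delta$ correspond to distinct entries in $(\Delta/N^5,2\Delta]$. An entry lies in this range for at most six calls. △

Call a state *retained* if the algorithm takes from it either a full step, or a quick step that it does not discard.

**Lemma 13** *The retained states have total weight $O(Z)$, and there are $O(n)$ phases. All quick steps, including the discarded ones, have total expected cost $\tilde O(nZ)$.*

**Proof:** The scales of successive retained states fall by a factor of at least $N$. So an arc lies in at most six of their windows. Consider a retained state with an empty window. Either it starts a full step, or it is the last one, or the next window contains an arc of capacity $\gamma$. The total weight is therefore $O(Z+n)=O(Z)$.

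By Lemma 12, $O(n)$ phases contain a full step. In any other phase except the last, the states $S_0,\dots,S_t$ are all retained and have total weight exceeding $Z/n$. A state occurs in at most two such phases, so there are $O(n)$ of them.

In a phase with a full step, the first discarded quick step starts from a retained state. The others start from states of total weight at most $\lceil Z/n\rceil$. So the states from which quick steps are taken have total weight $O(Z)$.

It remains to implement a quick step in $\tilde O(n(|W|+1))$ expected operations. Sort the arcs by capacity once, so that windows are found by moving pointers. At the start of each phase, classify all arcs and compute each node's net inflow on saturated high arcs, in $O(Z)$ operations.

A quick step leaves low arcs empty and high arcs full, so they keep their class. Small arcs stay small or enter the window. Hence only inner arcs and window arcs need individual attention. Apart from **refine**, contraction, lifting and reclassification therefore cost $\tilde O(n+|W|)$. By recording these changes, we can rebuild any state of the phase for the test in $\tilde O(Z)$ operations. △

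**Proof of Theorem 1:** By Lemma 13, quick steps cost $\tilde O(nZ)$. Each phase makes $O(\log N)$ tests outside **sample**, and at most one call to **estimate**. By Lemmas 7 and 11, these cost $\tilde O(nZ+n^{7/2+\varepsilon})$ in total.

Now consider the calls to **sample**, in the notation of Lemma 10. Their scales fall by factors of at least $N$, so $\sum k\le6Z$. By Lemma 12, $\sum j=O(n)$. Hence $\sum\sqrt{jk}=O(\sqrt{nZ})$, and these calls cost

$$\tilde O\left(nZ+n^{5/2}Z^{1/2}+n^{7/2+\varepsilon}\right).$$

The event of Lemma 3 fails with probability at most $0.1$. The polynomially many high-probability statements can be made to fail with total probability at most $0.1$. Abandon a run if it meets an undefined step, or if it exceeds a sufficiently large constant times the bound above. Then start again with fresh randomness. By Markov's inequality, each run finishes with probability at least $1/2$. A run finishes only after checking that its flow is an equilibrium flow, so the output is always correct. A segment $e$ for good $j$ receives $x_e/p_j$ units of that good.

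Finally, we bound the size of the numbers. A reduced network depends on earlier computation only through the classification of the arcs. So its data, and any $\tilde D$ computed from it, have polynomial size. Every scale is a capacity or such a $\tilde D$, multiplied by a power of $N$ with polynomially bounded exponent. Subroutine **refine** starts afresh from these data, and its flows are polynomially bounded multiples of $\delta/\nu$. Multiplicities in **sample** are doubled only polynomially often. Lemmas 6 and 8 cover the remaining computations. △

## 12 Open problems

Can an equilibrium be found in $\tilde O(nZ)$ operations for arbitrary data? Theorem 1 achieves this when $Z\ge n^3$. A faster test would not suffice by itself. When $Z=n^2$, our analysis allows $\sqrt n$ full steps, each with $n^{3/2}$ window arcs and $\sqrt n$ critical arcs, and it charges about $n^3$ operations to each. Reusing work between the trials of **sample** seems the natural way to improve this.

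Randomization enters through tie-breaking, the spanning trees, the test, the sampling of idle arcs, and Theorem 2. We do not know a deterministic algorithm with a comparable bound.

## References

[1] B. Birnbaum, N. R. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *Proc. ACM EC*, 2011.

[2] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*, 2022.

[3] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[4] D. Dadush and N. Hähnle. On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry*, 56, 2016.

[5] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh. From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368, 2025.

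[6] J. T. Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. *Proc. STOC*, 2024.

[7] J. Garg, S. Taherijam, and V. V. Vazirani. A strongly polynomial algorithm for Arctic auctions. arXiv:2604.24756, 2026.

[8] I. M. Hair, G. Z. Li, J. Li, and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

[9] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37, 1990.

[10] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. *Proc. STOC*, 2020.

[11] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42, 1995.

[12] G. Z. Li, J. Li, S. Rao, and J. Zhang. Shortcutting for negative-weight shortest paths. arXiv:2511.12714, 2025.

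[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[14] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41, 1993.

[15] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. *Proc. STOC*, 2010.

[16] J. B. Orlin. Max flows in $O(nm)$ time, or better. *Proc. STOC*, 2013.

[17] V. I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics*, 3, 2009.

[18] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5, 1985.

[19] V. V. Vazirani. Spending constraint utilities with applications to the adwords market. *Mathematics of Operations Research*, 35, 2010.

[20] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45, 2016.

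[21] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
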